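\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\OO}{\mathcal O}
\newcommand{\hull}{\widehat{\mathcal O}}
\newcommand{\BB}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Exact Controllability of Smooth States for Cubic Wave Equations on Flat and Hyperbolic Manifolds:\\ The Sharp Time and the Sharp Geometric Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear wave equation is approximately controllable once the time exceeds twice the largest distance to the control region, but its exact controllability requires that all geodesics meet this region. We show that with a cubic nonlinearity, the first threshold is the sharp time for the \emph{exact} controllability of sufficiently smooth states. This holds on closed flat or hyperbolic manifolds of dimension at least two and on closed surfaces of nonpositive curvature, for bounded solutions and compactly supported controls. The states may be large as long as their uncontrolled evolutions exist, which is automatic for defocusing equations in dimensions two and three. For arbitrary open control regions in space-time, the necessary and sufficient condition in this setting is that every light ray meets the light-convex hull of the region. The necessity holds on every closed manifold.
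\end{abstract}

\section{Introduction}

Under suitable assumptions on the nonlinearity, a semilinear system is locally exactly controllable if its linearization is exactly controllable. \citet{KS} prove this with the local surjectivity theorem and ask whether the approach extends to approximate controllability. The basic example in which the two linear notions differ is the wave equation on a closed manifold $M$, controlled in an open set $\omega$. It is approximately controllable in every time greater than
\begin{equation}\label{eq:taustar}
\tau_*=2\max_{x\in M}\dist(x,\omega)
\end{equation}
and in no smaller time, see \citet{Ta} and \citet{LL}. Exact controllability is governed by the geometric control condition of \citet{BLR}, see also \citet{BG}. If a geodesic stays away from $\omega$, it fails in every time and every Sobolev space. For semilinear wave equations, \citet{DLZ} and \citet{JL13} control large states under the geometric control condition, in a time that depends on the states. \citet{JL20} obtain stabilization in some geometries with weakly trapped geodesics.

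In this paper, we determine exactly when a wave equation with a cubic nonlinearity is controllable between sufficiently smooth states, by compactly supported controls and with bounded solutions. We assume that $M$ is flat or hyperbolic of dimension $d\ge2$, or a surface of nonpositive curvature. The answer is that the time must exceed $\tau_*$. Neither trapped geodesics nor the size of the states matter, provided that the uncontrolled solutions do not blow up. Thus, approximate controllability of the linearization yields global exact controllability of the nonlinear equation in every larger time. This is a case of a criterion for arbitrary control regions in space-time: one repeatedly adds all light segments with both endpoints in the region, and the resulting hull must satisfy the geometric control condition.

The mechanism is that three almost parallel waves of high frequency have a product with a non-oscillating part, which acts as an additional control. Related ideas underlie the return method \citep{Co}, its high-frequency version for the Schr\"odinger equation \citep{NX}, the saturation technique of \citet{AS}, and the artificial sources of \citet{KLU}. To reach the sharp time, we need such waves to produce a prescribed source exactly and to vanish identically outside a thin tube, so that the construction can be repeated. We use profiles as in \citet{JMR} and an iteration with smoothing in the spirit of \citet{Na}. Solutions that vanish on one side of a noncharacteristic surface are known from \citet{AB} for suitably chosen linear potentials, and from \citet{Me} for certain nonlinear systems. Our hull is an analogue of the lamination convex hull in convex integration, see e.g.\ \citet{MS}, and the proof of necessity is a bootstrap of the kind used by \citet{Ra}.

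\section{Preliminaries}

Let $M$ be a smooth, connected, closed Riemannian manifold of dimension $d\ge2$, let $\tau>0$, and write $\Box=\partial_t^2-\Delta$. A \emph{ray} is a curve $(t,x(t))$, $0\le t\le\tau$, where $x(t)$ is a geodesic of unit speed.

\begin{defn}[Light-Convex Hull]
A set is light-convex if it contains every segment of a ray whose two endpoints it contains. For an open set $\OO\subset(0,\tau)\times M$, put $\OO_0=\OO$, and let $\OO_{j+1}$ be the union of all ray segments with both endpoints in $\OO_j$. The light-convex hull of $\OO$ is $\hull=\bigcup_j\OO_j$.
\end{defn}

The sets $\OO_j$ are open and increasing, and $\hull$ is the smallest light-convex set containing $\OO$. The link between rays and solutions is the following classical result, see \citet[Section 26.1]{Ho85}.

\begin{thm}[Propagation of Regularity]\label{thm:prop}
Let $\Box y\in H^j_{\rm loc}$ on an open set. Over this set, $y$ is microlocally $H^{j+2}$ at all noncharacteristic covectors, and along a bicharacteristic segment it is microlocally $H^{j+1}$ either everywhere or nowhere. For every bicharacteristic and every $N\ge0$, some real solution of $\Box y=0$ with Cauchy data in $H^{N+1}\times H^N$ is not microlocally $H^{N+2}$ on it.
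\end{thm}

We also use that $H^j_{\rm loc}\cap L^\infty$ is an algebra, and the standard operators of \citet{Se} and \citet[Appendix A]{Ho76}, applied in uniform charts. Throughout, $I=[0,1]$.

\begin{lem}[Extension and Smoothing]\label{lem:smooth}
Let $\Omega$ be a complete Riemannian manifold that is compact apart from a cylindrical end, and let $\|\cdot\|_l$ be the $C^l$ norm on $I\times\Omega$.
\begin{enumerate}
\item There is a linear extension $E\mapsto\tilde E$ from $I$ to $\mathbb R$, with support in $(-1,2)$, that is bounded in every $C^l$ norm. We let it act on the first variable.
\item $\|E\|_l^2\le C_l\|E\|_0\|E\|_{2l}$.
\item For given $N$ and large $\mu$, there are linear operators $S_\mu$ that enlarge supports in $\Omega$ by at most $1/\mu$ and satisfy
\[
\|S_\mu E\|_l\le C_l\mu^l\|E\|_0\quad(l\ge0),\qquad
\|E-S_\mu E\|_l\le C\mu^{l-N}\|E\|_N\quad(l\le N).
\]
\end{enumerate}
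\end{lem}

\section{Cubic Wave Equations}

We study the real equation
\begin{equation}\label{eq:sys}
\Box y+f(y)=u,\qquad f(y)=a_1y+a_2y^2+a_3y^3,\qquad a_3\ne0,
\end{equation}
with states $(y,\partial_ty)$ in the spaces $X_N=H^{N+1}(M)\times H^N(M)$ and an open control region $\OO\subset(0,\tau)\times M$. A \emph{trajectory} is a bounded solution whose state is continuous from $[0,\tau]$ to $X_0$, and whose input $u\in L^2$ has compact support in $\OO$. It is \emph{free} if $u=0$. A trajectory is determined by its input and its state at one time, and it preserves $X_N$ on time intervals without input.

We call (\ref{eq:sys}) \emph{locally exactly controllable} if, for some $N\ge1$, all states in a neighborhood of $0$ in $X_N$ can be reached from $0$ at time $\tau$. We call it \emph{globally exactly controllable} if for every $m$ there is an $N$ with the following property. Whenever $y_-$ and $y_+$ are free trajectories with states in $X_N$, a trajectory with an input of class $C^m$ leads from the initial state of $y_-$ to the final state of $y_+$.

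\begin{rem}\label{rem:global}
For $N>d/2$, all small states in $X_N$ are initial and final states of free trajectories. Hence, the global property implies the local one. For $a_3>0$ and $d\le3$, the same is true of all states in $X_N$, and the global property says that any two states in $X_N$ can be joined.
\end{rem}

We begin with the obstruction.

\begin{thm}\label{thm:nec}
If (\ref{eq:sys}) is locally exactly controllable, then every ray meets $\hull$.
\end{thm}

\begin{proof}
Let $y$ be a trajectory from $0$ to a state in $X_N$. It vanishes near $t=0$ and is of class $H^{N+1}$ near $t=\tau$. Let $K_0$ be the support of $u$, and let $K_{j+1}$ be the union of all ray segments, including points, with endpoints in $K_j$. These are compact subsets of $\hull$.

We claim that $y\in H^{j+1}_{\rm loc}$ outside $K_j$ for $0\le j\le N$. This holds for $j=0$. If it holds for some $j<N$, then $\Box y=-f(y)\in H^{j+1}_{\rm loc}$ outside $K_j$. On each ray through a point outside $K_{j+1}$, one of the two halves avoids $K_j$. That half leads to $t=0$ or to $t=\tau$, so Theorem~\ref{thm:prop} gives $y\in H^{j+2}$ near the point.

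Suppose that a ray misses $\hull$. By the claim, $\Box y\in H^{N+1}_{\rm loc}$ near it. As $y=0$ for small $t$, the function $y$ is microlocally $H^{N+2}$ on a bicharacteristic over this ray. Near $t=\tau$, Duhamel's formula shows that $y$ differs by an $H^{N+2}$ function from the solution of $\Box y_{\rm lin}=0$ with the same final state. So $y_{\rm lin}$ is microlocally $H^{N+2}$ on this bicharacteristic as well. By the last part of Theorem~\ref{thm:prop}, there is a state in $X_N$ of which no nonzero multiple is reachable.
\end{proof}

For the converse, let $\BB_r$ denote the open ball of radius $r$ in $\mathbb R^d$. A \emph{tube} is an embedded copy of $I\times\overline{\BB}_2$ in $(0,\tau)\times M$.

\begin{thm}\label{thm:suff}
Equation (\ref{eq:sys}) is globally exactly controllable under the following two conditions.
\begin{enumerate}
\item[(A1)] Every ray meets $\hull$.
\item[(A2)] Every ray segment in $(0,\tau)\times M$ is the axis $I\times\{0\}$ of arbitrarily thin tubes with this property: for each $m\ge2$ there is an $N$ such that, for all $y,g\in C^N$ on the tube with $g$ supported in $I\times\BB_{1/2}$, the equation
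\begin{equation}\label{eq:tube}
\Box w+f(y+w)-f(y)=g
\end{equation}
has a solution $w\in C^m$ on the tube that is supported in $I\times\BB_{3/2}$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\mathcal C$ be the complement of $\hull$ in $[0,\tau]\times M$. By (A1) and light-convexity, a ray through a point of $\mathcal C$ meets $\hull$ either after this point or before it, but not both. Both alternatives are open conditions on the point and the direction. As the sphere of directions is connected, the alternative depends only on the point. Therefore $\mathcal C$ splits into disjoint compact sets $\mathcal C_-\supset\{t=0\}$ and $\mathcal C_+\supset\{t=\tau\}$. Choose a smooth function $\chi$ that equals $1$ near $\mathcal C_-$ and $0$ near $\mathcal C_+$. Then
\[
y=\chi y_-+(1-\chi)y_+
\]
has the required initial and final states. Its defect $\Box y+f(y)$ is supported in a fixed compact set $K\subset\hull$, and $K\subset\OO_j$ for some $j$.

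If $j\ge1$, we move the defect into $\OO_{j-1}$. Each point of $K$ is interior to a ray segment with endpoints in $\OO_{j-1}$. Around this segment, choose a tube as in (A2) and a number $\kappa>0$ such that the point lies in the core $(\kappa,1-\kappa)\times\BB_{1/2}$, and the two ends $([0,\kappa]\cup[1-\kappa,1])\times\overline{\BB}_2$ lie in $\OO_{j-1}$. Finitely many cores cover $K$, and a partition of unity splits the defect into terms $g_i$ supported in them.

Solve (\ref{eq:tube}) in the first tube with $g=-g_1$, cut off $w$ within the two ends, and add the result to $y$. This removes $g_1$ from the defect and creates new terms only in the ends. We treat the other tubes in turn, always with the current $y$. Afterwards, the defect is supported in a fixed compact subset of $\OO_{j-1}$.

After $j$ such steps, the defect is an input with compact support in $\OO$, and $y$ is unchanged near $t=0$ and $t=\tau$. The finitely many tubes do not depend on $y_\pm$. Hence, any prescribed regularity of the input is obtained if the states lie in $X_N$ with $N$ large enough.
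\end{proof}

It remains to establish (A2), and to evaluate (A1) for a control region that does not move. These are the subjects of the next two sections.

\section{Solutions Supported in a Tube}

From now on, we make the following assumption.
\begin{enumerate}
\item[(B)] $M$ has constant nonpositive curvature, or $M$ is a surface of nonpositive curvature.
\end{enumerate}
After bringing (\ref{eq:tube}) into a normal form, we remove its residual in three ways. Oscillating terms are removed by a transport equation. The non-oscillating term is moved away from the lateral boundary (Lemma~\ref{lem:edge}), and is then cancelled by an interaction of three waves (Lemma~\ref{lem:probe}). Together, these operations reduce the residual (Lemma~\ref{lem:round}), and an iteration over increasing frequencies gives an exact solution (Theorem~\ref{thm:tube}).

\subsection*{Normal form and profiles}

Given a ray segment, take geodesic polar coordinates about an earlier point of its geodesic. By (B), there are no conjugate points, and near the segment the metric is $dr^2+h(r,z')^2|dz'|^2$ with $z'=(z_2,\dots,z_d)$. For $d\ge3$, we use stereographic coordinates on the sphere of directions. Put $z_1=t-r+\text{const}$ and $s=\int h^{-2}dr$. Conjugation with $h^{(d-1)/2}$ removes the first-order $r$-derivative from $\Delta$, and
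\[
\partial_t^2-\partial_r^2=2h^{-2}\partial_s\partial_{z_1}-(h^{-2}\partial_s)^2 .
\]
Adding a constant to $y$ removes the quadratic term of $f$. After multiplying $y$, $w$ and $g$ by powers of $h$, equation (\ref{eq:tube}) therefore becomes
\begin{equation}\label{eq:normal}
Pw+c\big((y+w)^3-y^3\big)=g,\qquad P=2\partial_s\partial_{z_1}-\Delta_{z'}+Q .
\end{equation}
Here $c$ is smooth and nowhere zero, and $Q$ is a combination of $1$, $\partial_s$, $\partial_s^2$, $\partial_{z_i}$ and $\partial_s\partial_{z_i}$, $i\ge2$, with smooth coefficients. Up to a constant factor, this form is preserved by the scalings $(\lambda s,z_1/\lambda,z')$ and $(s,\lambda^2z_1,\lambda z')$. So we may assume that $(s,z)\in I\times\overline{\BB}_2$ parametrizes an arbitrarily thin tube. It is embedded, because $t$ increases along its axis.

Fix $m\ge2$ and set
\[
\sigma=302m+151,\qquad b=4\sigma+10,\qquad k=7b .
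\]
The solution will be supported in $I\times\overline\Omega$, where
\[
\Omega=\{\varphi<1\},\qquad \varphi(z)=\big(z_1^{2k}+|z'|^{2k}\big)^{1/(2k)} .
\]
Note that $\BB_1\subset\Omega\subset\BB_{\sqrt2}$. We write $\varrho=1-\varphi$ and $\vartheta=z/\varphi(z)\in\partial\Omega$, and give $\Omega$ a metric that equals $d\varrho^2/\varrho^2+d\vartheta^2$ for $\varrho\le1/4$. Its covariant derivative $\nabla$ corresponds there to $\varrho\partial_\varrho$ and $\partial_\vartheta$. Lemma~\ref{lem:smooth} is used with this metric.

Each stage of the iteration involves two levels of frequencies. For a large number $\mu$, let
\[
D=\mu^{-24},\qquad \Lambda=\mu^{100},\qquad \eps\in\{\mu^{10},\mu^{-\sigma}\},\qquad \underline\eps=\min(\eps,\eps^2).
\]
The next level has $\mu_+=\mu^b$, $D_+=\mu_+^{-24}$, $\Lambda_+=\mu_+^{100}$ and $\eps_+=\mu_+^{-\sigma}$. All constants below are independent of $\mu$.

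A \emph{profile} is a real sum $Y=\sum_{p\in\mathbb Z^4}Y_p(s,z)e^{ip\cdot\theta}$ with smooth coefficients, where $|p_1|+|p_2|\le C\mu^2$ and $|p_3|+|p_4|\le C\mu_+^2$. We require that all coefficients vanish for $\varrho\le2D_+$, and that those with $(p_1,p_2)\ne0$ vanish for $\varrho\le D$. A profile represents the function obtained by substituting
\begin{equation}\label{eq:phases}
\theta_1=\Lambda^2z_1+\Lambda z_2+\tfrac s2,\quad \theta_2=\Lambda^3z_1,\quad
\theta_3=\Lambda_+^2z_1+\Lambda_+z_2+\tfrac s2,\quad \theta_4=\Lambda_+^3z_1,
\end{equation}
and $P$ acts on each term accordingly. For profiles, and for functions of $(s,z)$, we write $Y=O(\delta)$ if
\[
\sum_p\sup|\partial_s^j\nabla^lY_p|\le C_{jl}\,\delta\,\mu^{j+2l}\qquad\text{for all }j,l\ge0 .
\]
Profiles form an algebra, and these bounds multiply. We denote the mean $Y_0$ by $\langle Y\rangle$. The terms with $p_3=p_4=0$ and $p\ne0$ form the \emph{odd} part $Y_{\rm o}$ and the \emph{even} part $Y_{\rm e}$, according to the parity of $p_1+p_2$. All other terms form $Y_{\rm r}$.

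For $p\ne0$, write $p\cdot\theta=\xi\cdot z+\eta s$. On the coefficient $Y_p$, the operator $P$ acts as
\begin{equation}\label{eq:split}
2i\xi_1(\partial_s+i\nu_p)+\big\{2(\partial_s+i\eta)\partial_{z_1}-2i\xi'\cdot\nabla_{z'}-\Delta_{z'}+e^{-ip\cdot\theta}Qe^{ip\cdot\theta}\big\},
\qquad \nu_p=\eta-\frac{|\xi'|^2}{2\xi_1}.
\end{equation}
If $p_3=p_4=0$, then $|\xi_1|\ge\Lambda^2/2$, $|\xi'|\le C\mu^2\Lambda$ and $|\eta|\le C\mu^2$. An ordinary $z$-derivative of $Y_p$ costs a factor $\mu^2/D$. So the operator in braces costs at most $\mu^4\Lambda/D\le\mu^{150}$. If $(p_3,p_4)\ne0$, the same holds with $\mu_+$, $D_+$, $\Lambda_+$. For a profile $E$ with mean zero, define
\[
(\mathcal GE)_p=\frac1{2i\xi_1}\int_0^\infty e^{-i\nu_pr}\tilde E_p(s-r,z)\,dr .
\]
This inverts the first term of (\ref{eq:split}). Since $\nu_p$ is real and derivatives fall on $\tilde E_p$,
\begin{equation}\label{eq:G}
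E=O(\delta)\quad\Longrightarrow\quad \mathcal GE=O(\mu^{-200}\delta),\qquad P\mathcal GE-E=O(\mu^{-50}\delta).
\end{equation}
For the terms with $(p_3,p_4)\neq0$, the factors are $\mu_+^{-200}$ and $\mu_+^{-50}$.

\subsection*{The non-oscillating term}

The next lemma keeps the solution inside the tube. It relies on the flatness of $\partial\Omega$ at the two points with $\vartheta'=0$, where the lateral boundary is characteristic.

\begin{lem}\label{lem:edge}
Let $E=O(\delta)$ be a function that vanishes for $\varrho\le2D_+$. Then there are functions $v=O(D\delta)$ and $E_1=O(\mu\delta)$, vanishing for $\varrho\le2D_+$ and for $\varrho\le3D$ respectively, such that
\[
Pv+E_1=E+O(\delta/\mu).
\]
In the region $\varrho\le D$, these estimates involve only the bounds for $E$ in that region.
\end{lem}

\begin{proof}
We may take $\delta=1$. In the coordinates $(s,\varrho,\vartheta)$,
\[
P=-(\alpha\partial_s+\beta\partial_\varrho)\partial_\varrho+L_1\partial_\varrho+L_2,\qquad
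\alpha=2\vartheta_1^{2k-1},\qquad \beta=|\vartheta'|^{4k-2},
\]
where $L_j$ is an operator of order $j$ in $(s,\vartheta)$. Note that $|\alpha|+\beta$ has a positive lower bound. Each term of $L_1$ contains a factor $\partial_{z_i}\varphi$ or $\partial_{z_i}^2\varphi$ with $i\ge2$, and so vanishes to order $2k-2$ at $\vartheta'=0$.

If a smooth function vanishes there to order $n$, its derivatives of order $j$ are bounded by $C(|\vartheta'|+1/\mu)^n\mu^j$. Put $\beta_*=\beta+D_+/\mu$. The choice of $k$ gives $\mu^{2-4k}\le D_+/\mu$. Hence, the derivatives of order $j$ are bounded by $C\beta_*\mu^j$ for $\beta$, and by $C\beta_*^{1/3}\mu^j$ for the coefficients of $L_1$.

Extend $\tilde E$ by zero to $\varrho\le0$. For $\varrho\le4D$, set
\[
F=-\int_0^\infty\tilde E(s-r\alpha,\varrho-r\beta,\vartheta)\,dr,\qquad v_0=\int_0^\varrho F\,d\varrho .
\]
Then $Pv_0=E+L_1F+L_2v_0$. These formulas use $E$ only at smaller values of $\varrho$, which will give the support of $v$ and the last assertion. The integrand of $F$ vanishes unless $r|\alpha|\le2$ and $r\beta\le4D$. Thus $r\le C\ell$, where $\ell=D/(D+\beta)$. We claim that $F=O(\ell)$, with the bounds understood pointwise in $\vartheta$.

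To see this, treat $\alpha$ and $\beta$ as independent variables, and consider integrals of the form
\[
\int_0^\infty r^iH(s-r\alpha,\varrho-r\beta,\vartheta)\,dr .
\]
The operators $\partial_s$, $\partial_\alpha$, $\partial_\vartheta$, $\partial_\beta$ and $\varrho\partial_\varrho+\beta\partial_\beta$ produce integrals of the same form. They replace $H$ by $\partial_sH$, $-r\partial_sH$, $\partial_\vartheta H$, $-r\partial_\varrho H$ and $\varrho\partial_\varrho H$, respectively. By homogeneity, $\beta\partial_\beta=-1-i-\alpha\partial_\alpha$ on such an integral. Consequently, in any composition applied to $F$, the operators $\partial_s$, $\partial_\alpha$, $\beta\partial_\beta$ cost $\mu$, the operators $\partial_\vartheta$, $\varrho\partial_\varrho$ cost $\mu^2$, and $\partial_\beta$ costs $\mu^2/D_+$. Using the bound for $\beta\partial_\beta$ where $\beta\ge D_+/\mu$, we find that $\partial_\beta$ costs at most $\mu/\beta_*$ everywhere. The chain rule and the bounds for the derivatives of $\beta$ now prove the claim.

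It follows that $v_0=O(D\ell)$ and
\[
L_1F+L_2v_0=O(\mu^2\beta_*^{1/3}\ell+\mu^4D)=O(\mu^2D^{1/3})=O(1/\mu).
\]
Let $\chi_1$ be a fixed smooth function of $\varrho/D$ that equals $1$ for $\varrho\le3D$ and $0$ for $\varrho\ge4D$. Put $v=\chi_1v_0$ and $E_1=(1-\chi_1)E-[P,\chi_1]v_0$. The commutator is $O(\mu\ell+\beta_*\ell/D+\mu^2\beta_*^{1/3}\ell)=O(\mu)$, as required.
\end{proof}

The term $E_1$ will be produced by the nonlinearity. Fix a smooth function $\chi_0$ that equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. We add to the solution the waves
\[
W=\eps\,\chi_0(\varrho/D)\Big(2\cos\theta_2+\mu^{-2}\sum_{n\ \rm odd,\ |n|\le\mu^2}e^{in\theta_1}\Big).
\]
The profile $W_+$ is defined in the same way with $\eps_+,D_+,\mu_+,\theta_3,\theta_4$. The profile $W$ is odd, and $\nu_p=0$ for all terms of $W$ and $W_+$. So (\ref{eq:split}) gives
\begin{equation}\label{eq:W}
W=O(\eps),\qquad PW=O(\mu^{150}\eps),\qquad W_+=O(\eps_+),\qquad PW_+=O(\mu_+^{150}\eps_+).
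\end{equation}

\begin{lem}\label{lem:probe}
Let $E_1=O(\mu\delta)$ be a function that vanishes for $\varrho\le3D$. Then there is an even profile $Z$, also vanishing there, with
\[
Z=O(\mu^4\delta/\eps^2),\qquad PZ=O(\mu^{154}\delta/\eps^2),\qquad \langle3cW^2Z\rangle=E_1+O(\delta/\mu).
\]
\end{lem}

\begin{proof}
The functions $e^{ins/2}$, $n$ odd, form an orthogonal basis of $L^2(-\pi,\pi)$. Expand the extension of $E_1/c$ as $\sum_ng_n(z)e^{ins/2}$. Integration by parts gives
\[
g_n=O\big(\mu\delta(1+|n|/\mu)^{-l}\big)\qquad\text{for every }l .
\]
In particular, the terms with $|n|>\mu^2$ add up to $O(\delta/\mu)$. Let $p$ range over the indices $(-n,\pm1,0,0)$ with $n$ odd and $|n|\le\mu^2$, and set
\[
Z=\frac{\mu^2}{12\eps^2}\sum_pg_n(z)e^{-i\nu_ps}e^{ip\cdot\theta}.
\]
This profile is real and even. For these indices, $|\nu_p+n/2|\le C\mu^4/\Lambda$, which gives the bound for $Z$. The first term of (\ref{eq:split}) annihilates each coefficient, which gives the bound for $PZ$. Finally, only the mixed term of $W^2$ contributes to the mean, and
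\[
\langle3W^2Z\rangle=\tfrac12\sum_pg_ne^{-i\nu_ps}=E_1/c+O(\delta/\mu).\qedhere
\]
\end{proof}

\subsection*{The iteration}

Let $y$ and $g$ be as in (A2), with $N$ to be chosen in terms of $m$. We put $\bar y=S_\mu y$ and define the residual of a profile $w$ by
\[
R(w)=Pw+c\big((\bar y+w)^3-\bar y^3\big)-S_\mu g .
\]
We call $w$ \emph{admissible} if
\[
w=\bar w+W+V_1+V_2,\qquad \bar w=O(\mu),\qquad V_1=O(\mu^{-6}\eps),\qquad V_2=O(\mu^{-6}\underline\eps),
\]
where $\bar w$ is independent of $\theta$ and $V_1$ is odd. We say that a profile $R$ has \emph{size} $\delta$ if
\[
R_{\rm r}=O(\delta),\qquad R_{\rm o}=O(\mu^{175}\delta/\eps),\qquad R_{\rm e}=O(\mu^{175}\delta/\eps^2).
\]
Since $\eps\le\mu^{10}$, every profile that is $O(\delta)$ has size $\delta$. Let $\delta_0=\mu^{-10}\underline\eps\,\eps^2$.

\begin{lem}\label{lem:round}
Let $w$ be admissible, and let $R=R(w)$ have size $\delta\le\delta_0$. Then there is a profile $U=O(\mu^4\delta/\eps^2)$ such that $w+U$ is admissible and $R(w+U)$ has size $\delta/\mu$.
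\end{lem}

\begin{proof}
Apply Lemmas~\ref{lem:edge} and~\ref{lem:probe} with $E=-\langle R\rangle$, and set
\begin{equation}\label{eq:U}
U=U_0+U_1+U_2+Z,\qquad U_0=v-\mathcal G(R_{\rm r}-\langle R\rangle),\qquad U_1=-\mathcal GR_{\rm o},\qquad U_2=-\mathcal GR_{\rm e}.
\end{equation}
By (\ref{eq:G}), we have $U_0=O(\mu^{-24}\delta)$ and $U_j=O(\mu^{-25}\delta/\eps^j)$ for $j=1,2$. Hence $U=O(\mu^4\delta/\eps^2)=O(\mu^{-6}\underline\eps)$, and $U$ can be included in $V_2$. With $Y=\bar y+w$,
\[
R(w+U)=R+PU+cHU,\qquad H=Y^2+Y(Y+U)+(Y+U)^2 .
\]
Admissibility gives $H=H_0+H_1+3W^2+H_2$, where $H_0=O(\mu^2)$ is independent of $\theta$, $H_1=O(\mu\eps)$ is odd, and $H_2=O(\mu^{-5}\eps^2)$. In particular, $H=O(\mu^{20})$ and $H-H_0=O(\mu^{10}\eps)$. The difference $HU-\langle3W^2Z\rangle$ is the sum of the following three groups:
\begin{align*}
HU_0+(H-H_0)U_1+3W^2U_2+H_2(U_2+Z)&=O(\delta/\mu),\\
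H_0U_1+H_1(U_2+Z)&=O(\mu^5\delta/\eps),\\
H_0(U_2+Z)+3W^2Z-\langle3W^2Z\rangle&=O(\mu^{24}\delta/\eps^2).
\end{align*}
The second group is odd and the third is even, so all three have size $\delta/\mu$. The same is true of $PZ$, and by (\ref{eq:G}) of $(1-P\mathcal G)(R-\langle R\rangle)$. What remains of $R(w+U)$ is $\langle R\rangle+Pv+\langle3cW^2Z\rangle=O(\delta/\mu)$.
\end{proof}

Lemma~\ref{lem:round} loses derivatives, so we apply it only a fixed number of times at each level. The waves of the next level are inserted beforehand, since their non-oscillating effect is too large for them to cancel by themselves.

\begin{thm}\label{thm:tube}
Assumption (B) implies condition (A2).
\end{thm}

\begin{proof}
Let $\mu_0$ be large. At stage $q\ge0$ we use $\mu=\mu_0^{b^q}$, with $\eps=\mu^{10}$ for $q=0$ and $\eps=\mu^{-\sigma}$ for $q\ge1$. We construct admissible profiles $w_q$ that are independent of $(\theta_3,\theta_4)$, vanish for $\varrho\le D$, and have a residual of size $\delta_0$. All constants will be independent of $q$ and $\mu_0$.

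For $q=0$, take $w_0=W$. Here $\delta_0=\eps^2$ and $\bar y=O(1)$. By (\ref{eq:W}), the odd part of $R(W)$ is $O(\mu^{150}\eps)$, and the rest is $3c\bar yW^2-S_\mu g=O(\eps^2)$. So the residual has size $\delta_0$, without any smallness of $y$ or $g$.

Suppose that $w_q$ is given, and add $W_+$ to it. The sum is admissible, and the residual changes by $O(\mu_+^{150}\eps_+)$, where $\mu_+^{150}\eps_+\le\mu^{-b}\le\delta_0$. Put $L=305+2b$ and $J=b(L+1)+195$. Applying Lemma~\ref{lem:round} $J$ times, we obtain a profile $\hat w=O(\mu^{10})$ with
\begin{equation}\label{eq:small}
R(\hat w)=O(\mu_+^{-L-1}).
\end{equation}
Its indices satisfy $|p_3|+|p_4|\le3^J\mu_+^2$. We need two further properties of these corrections.

First, let $[Y]_0$ denote the part of a profile with $p_3=p_4=0$. Split the other terms into $[Y]_1$ and $[Y]_2$, with $p_3+p_4$ odd and even, respectively. During all $J$ corrections,
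\begin{equation}\label{eq:next}
[w]_1-W_+=O(\mu_+^{-50}\eps_+),\quad [w]_2=O(\mu_+^{-50}\eps_+^2),\quad
[R(w)]_j=O(\mu_+^{150}\eps_+^j),\ \ j=1,2 .
\end{equation}
Indeed, the first two bounds imply $[(\bar y+w)^3]_j=O(\mu^{20}\eps_+^j)$. For $j=2$, this is because each product contains a factor $[w]_2$ or two factors $[w]_1$. Hence (\ref{eq:next}) holds for $w_q+W_+$. It is preserved because $[U]_j=-\mathcal G[R]_j$, and (\ref{eq:G}) applies with $\mu_+$.

Second, in the region $\varrho\le D$, the residual of $w_q+W_+$ is $O(\mu_+^{150}\eps_+)$. There, (\ref{eq:U}) reduces to $U_0$. By (\ref{eq:G}) and the last assertion of Lemma~\ref{lem:edge}, all corrections and residuals remain $O(\mu_+^{150}\eps_+)$ in this region.

Now substitute (\ref{eq:phases}) for $\theta_1$ and $\theta_2$ only. Then $\hat w$ becomes a sum in $(\theta_3,\theta_4)$. Each derivative $\partial_s$ or $\nabla$ of its coefficients costs at most $\mu^2\Lambda^3=\mu^{302}\le\mu_+^{1/2}$. We smooth these coefficients, setting
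\[
w_{q+1}=W_++S_{\mu_+}(\hat w-W_+),
\]
and rename $(\theta_3,\theta_4)$ as $(\theta_1,\theta_2)$. This profile vanishes for $\varrho\le D_+$. For large $\mu_0$, we have $C\mu^{10}\le\mu_+$ and $C\mu_+^{-50}\le\mu_+^{-6}$. So (\ref{eq:next}) and Lemma~\ref{lem:smooth} show that $w_{q+1}$ is admissible at stage $q+1$, with constants that depend only on the smoothing operators.

To estimate its residual $R_+$, let $\|\cdot\|_l$ also denote the sum of the norms of all coefficients. Lemma~\ref{lem:smooth} gives
\begin{gather}
\|w_{q+1}-\hat w\|_m\le C\mu_+^{m+1-N/2},\label{eq:smootherr}\\
\|S_{\mu_+}y-S_\mu y\|_0+\|S_{\mu_+}g-S_\mu g\|_0\le C\mu_+^{-N/b}.\notag
\end{gather}
By (\ref{eq:split}), the operator $P$ costs at most $\mu_+^{304}$. Together with (\ref{eq:small}), this yields $\|R_+\|_0\le\mu_+^{-L}$, if $N$ is large in terms of $m$ and $\mu_0$ is large. Admissibility and the smoothing estimates also give $\|R_+\|_l\le C_l\mu_+^{305+l}$, with constants independent of $q$. By interpolation,
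\[
\|R_+\|_l\le C_l\mu_+^{-b+l}.
\]
Since $\mu_+^{-b}$ is the value of $\delta_0$ at stage $q+1$, the induction is complete.

It remains to prove convergence. For $q\ge1$, the parts $[\cdot]_1$ and $[\cdot]_2$ of $\hat w-w_q$ are $O(\eps_+)$. The part $[\cdot]_0$ is $O(\eps)$, and it is $O(\mu_+^{150}\eps_+)$ for $\varrho\le D$. After all phases have been substituted, an ordinary derivative costs at most $\mu_+^{302}$. On the part $[\cdot]_0$ in the region $\varrho\ge D$, it costs only $\mu^{302}$. By the choice of $\sigma$ and by (\ref{eq:smootherr}), the functions represented by $w_{q+1}$ and $w_q$ differ by at most $C/\mu$ in the ordinary $C^m$ norm, for $N$ large. Thus, they converge in $C^m$ to a function supported in $I\times\overline\Omega$. The residuals tend to zero uniformly, so the limit solves (\ref{eq:normal}).
\end{proof}

\section{The Minimal Control Time}

We now evaluate (A1) for $\OO=(0,\tau)\times\omega$, where $\omega\subset M$ is open and nonempty. The tool is a minimum principle on the complement of the hull.

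\begin{lem}\label{lem:hull}
Assume (B), and let $\tau_*$ be given by (\ref{eq:taustar}). If $\tau>\tau_*$, then $\hull$ contains $\{\tau/2\}\times M$. If $\tau\le\tau_*$, then some ray misses $\hull$.
\end{lem}

\begin{proof}
The set $\{\dist(x,\omega)<\min(t,\tau-t)\}$ is light-convex and contains $\OO$. If $\tau\le\tau_*$, it is missed by every ray through $(\tau/2,x)$, where $x$ is farthest from $\omega$. This proves the second statement.

Let $\tau_*/2<T<\tau/2$. We pass to the universal cover of $M$, denote its distance by $|xx'|$, and shift time so that $|t|<\tau/2$. Let $\mathcal H$ be the lifted hull and $\mathcal C$ its complement. On every ray through a point of $\mathcal C$, at least one half lies in $\mathcal C$.

Call a nondegenerate geodesic simplex $\Sigma$ \emph{small} if its vertices $n_i$ lie over $\omega$ and $|on_i|<T$ for some point $o$. By (B), $\Sigma$ spans a complete totally geodesic submanifold of the same dimension. After projecting, we may assume that $o$ lies in it.

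The small simplices cover the universal cover. To see this, lift a fine triangulation of $M$, and send each vertex to a point over $\omega$ at distance less than $T$ minus the mesh size. Extend this map by geodesic coning, so that each simplex is mapped into the convex hull of its new vertices. That hull is a union of small simplices. The resulting continuous map has bounded distance from the identity. It is therefore properly homotopic to the identity, and hence surjective.

Let $\Sigma$ be small. If $x\in\Sigma$ is not a vertex, let $e_i(x)$ be the point where the geodesic from $n_i$ through $x$ meets the opposite face, and put
\[
\gamma(x)=\max_i\min\{T-|xn_i|,\ |xe_i(x)|\}.
\]
At the vertices, put $\gamma=T$. For $x\neq o$ in the relative interior, some vertex $n_i$ makes an angle of at least $\pi/2$ with $o$ at $x$, so that $|xn_i|\le|on_i|<T$. Thus $\gamma>0$ in the relative interior. On a face, $\gamma$ agrees with the function defined by that face. Moreover, $\gamma\le T$ is continuous away from the vertices. Hence
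\[
G=\{(t,x):x\in\Sigma,\ |t|\le\gamma(x)\}
\]
is compact and contains $\{0\}\times\Sigma$. It suffices to show $G\subset\mathcal H$, which we do by induction on the dimension of $\Sigma$. For a vertex, this is clear.

An edge can be identified with $[-l,l]$, where $l<T$. Then $G\subset\{|t|\le T-l+|x|\}$. The ray segments $t=a\pm x$ with $|a|\le T-l$ lie in $\mathcal H$, and they cover the part of $G$ where $|t|\ge|x|$. A point with $|t|<|x|$ lies on a ray segment from one of the segments $t=\pm x$ to $[-l,l]\times\{\pm l\}$. So it belongs to $\mathcal H$ too.

Now let $\dim\Sigma\ge2$, and suppose that $G\cap\mathcal C$ is not empty. As the curvature is nonpositive, the function
\[
\psi(t,x)=t^2-|ox|^2
\]
is concave along rays. Let $p=(t,x)$ minimize $\psi$ on $G\cap\mathcal C$. By the induction hypothesis, $x$ lies in the relative interior of $\Sigma$. The arguments for the two signs of $t$ are the same, so let $t\ge0$. There are three cases.

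Suppose first that $t=\gamma(x)$, with the maximum attained at $i$, and put $r=|xn_i|$. Consider the ray from $(t+r,n_i)\in\mathcal H$ through $p$. If $t=|xe_i(x)|$, it continues to $(0,e_i(x))\in\mathcal H$, which contradicts $p\in\mathcal C$. So $t=T-r$. With $r_i=|on_i|<T$,
\[
\psi(p)\le(T-r)^2-(r_i-r)^2<T^2-r_i^2=\psi(T,n_i).
\]
By concavity, $\psi$ strictly decreases along the ray beyond $p$. This half of the ray lies in $\mathcal C$. It also stays in $G$ at first, because both terms of the $i$-th minimum decrease at unit rate. This contradicts minimality. Hence, no minimizer lies on the relative boundary of $G$.

Suppose next that $t<\gamma(x)$ and $t\le|ox|$. Since $\dim\Sigma\ge2$, there is a ray through $p$, with direction tangent to $\Sigma$, along which the derivative of $\psi$ vanishes at $p$. By concavity, $\psi\le\psi(p)$ on this ray. Following a half that lies in $\mathcal C$, we reach a minimizer on the relative boundary of $G$, which has been excluded.

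Finally, suppose that $|ox|<t<\gamma(x)$. Then $t+|xn_i|<T$ for some $i$, so the future half of the ray towards $n_i$ meets $\mathcal H$. Its past half therefore lies in $\mathcal C$. In that direction, the derivative of $\psi$ at $p$ is at most $-2t+2|ox|<0$. This again contradicts minimality.
\end{proof}

Combining Theorems~\ref{thm:nec}, \ref{thm:suff} and~\ref{thm:tube} with Lemma~\ref{lem:hull} gives the main result.

\begin{thm}\label{thm:main}
Let $M$ be a connected closed Riemannian manifold of dimension $d\ge2$ that has constant nonpositive curvature, or is a surface of nonpositive curvature. Let $\OO\subset(0,\tau)\times M$ be open. With the notions of Section~3 (bounded solutions, inputs with compact support in $\OO$, and sufficiently smooth states), the following statements are equivalent.
\begin{enumerate}
\item[(i)] Equation (\ref{eq:sys}) is locally exactly controllable.
\item[(ii)] Equation (\ref{eq:sys}) is globally exactly controllable.
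\item[(iii)] Every ray meets the light-convex hull $\hull$.
\end{enumerate}
If $\OO=(0,\tau)\times\omega$ with $\omega$ open and nonempty, they hold if and only if
\[
\tau>2\max_{x\in M}\dist(x,\omega).
\]
\end{thm}

\begin{proof}
Remark~\ref{rem:global} shows that (ii) implies (i), and Theorem~\ref{thm:nec} that (i) implies (iii). Statement (iii) is (A1), and (A2) holds by Theorem~\ref{thm:tube}. So Theorem~\ref{thm:suff} gives (ii). The last assertion is Lemma~\ref{lem:hull}.
\end{proof}

For example, consider $\Box y+y^3=u$ on $\mathbb R^3/\mathbb Z^3$, controlled in a ball of radius $r<1/2$. Any two smooth states can be joined in time $\tau$ as soon as $\tau>\sqrt3-2r$. By Theorem~\ref{thm:prop}, the linearization is not exactly controllable in any space $X_N$ or in any time.

\begin{rem}
The formula for the minimal time can fail without (B). \citet{BCK} construct Zoll metrics on the two-sphere whose geodesics, all simple and closed, have a common length $l>2\operatorname{diam}M$. Fix $\tau$ strictly between these two numbers, and let $\omega$ be a sufficiently small ball. By compactness, no geodesic leaves $\omega$ and returns within time $\tau$, so $\hull=\OO$. Some geodesic misses $\omega$. Hence, by Theorem~\ref{thm:nec}, equation (\ref{eq:sys}) is not locally exactly controllable, although $\tau>\tau_*$.
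\end{rem}

\section{Conclusion}

On closed flat and hyperbolic manifolds of dimension at least two, and on closed surfaces of nonpositive curvature, a cubic wave equation is exactly controllable between sufficiently smooth states precisely when every ray meets the light-convex hull of the control region. The result concerns bounded solutions, compactly supported inputs, and states whose free evolutions exist. For a fixed control region, the threshold time is that of the approximate controllability of the linearization. The required number of derivatives is finite but large, and we have not tried to reduce it. It remains open here whether the hull condition is sufficient on every closed manifold. By Theorem~\ref{thm:suff}, it would be enough to prove (A2) in general. The main obstacle is the presence of conjugate points, at which the waves used in Section~4 form caustics.

\begin{thebibliography}{99}
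\small
\bibitem[Agrachev and Sarychev(2005)]{AS}
Agrachev, A.A. and Sarychev, A.V. (2005). Navier--Stokes equations: controllability by means of low modes forcing. \emph{J. Math. Fluid Mech.}, 7, 108--152.

\bibitem[Alinhac and Baouendi(1995)]{AB}
Alinhac, S. and Baouendi, M.S. (1995). A non uniqueness result for operators of principal type. \emph{Math. Z.}, 220, 561--568.

\bibitem[Balacheff et~al.(2009)]{BCK}
Balacheff, F., Croke, C., and Katz, M.G. (2009). A Zoll counterexample to a geodesic length conjecture. \emph{Geom. Funct. Anal.}, 19, 1--10.

\bibitem[Bardos et~al.(1992)]{BLR}
Bardos, C., Lebeau, G., and Rauch, J. (1992). Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. \emph{SIAM J. Control Optim.}, 30, 1024--1065.

\bibitem[Burq and G\'erard(1997)]{BG}
Burq, N. and G\'erard, P. (1997). Condition n\'ecessaire et suffisante pour la contr\^olabilit\'e exacte des ondes. \emph{C. R. Acad. Sci. Paris S\'er. I}, 325, 749--752.

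\bibitem[Coron(2007)]{Co}
Coron, J.-M. (2007). \emph{Control and Nonlinearity}. American Mathematical Society.

\bibitem[Dehman et~al.(2003)]{DLZ}
Dehman, B., Lebeau, G., and Zuazua, E. (2003). Stabilization and control for the subcritical semilinear wave equation. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 36, 525--551.

\bibitem[H\"ormander(1976)]{Ho76}
H\"ormander, L. (1976). The boundary problems of physical geodesy. \emph{Arch. Ration. Mech. Anal.}, 62, 1--52.

\bibitem[H\"ormander(1985)]{Ho85}
H\"ormander, L. (1985). \emph{The Analysis of Linear Partial Differential Operators IV}. Springer.

\bibitem[Joly et~al.(1998)]{JMR}
Joly, J.-L., M\'etivier, G., and Rauch, J. (1998). Diffractive nonlinear geometric optics with rectification. \emph{Indiana Univ. Math. J.}, 47, 1167--1241.

\bibitem[Joly and Laurent(2013)]{JL13}
Joly, R. and Laurent, C. (2013). Stabilization for the semilinear wave equation with geometric control condition. \emph{Anal. PDE}, 6, 1089--1119.

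\bibitem[Joly and Laurent(2020)]{JL20}
Joly, R. and Laurent, C. (2020). Decay of semilinear damped wave equations: cases without geometric control condition. \emph{Ann. H. Lebesgue}, 3, 1241--1289.

\bibitem[Kolar and Sch\"oberl(2020)]{KS}
Kolar, B. and Sch\"oberl, M. (2020). Linearized controllability analysis of semilinear partial differential equations. arXiv:2005.12625.

\bibitem[Kurylev et~al.(2018)]{KLU}
Kurylev, Y., Lassas, M., and Uhlmann, G. (2018). Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations. \emph{Invent. Math.}, 212, 781--857.

\bibitem[Laurent and L\'eautaud(2019)]{LL}
Laurent, C. and L\'eautaud, M. (2019). Quantitative unique continuation for operators with partially analytic coefficients. Application to approximate control for waves. \emph{J. Eur. Math. Soc.}, 21, 957--1069.

\bibitem[M\'etivier(1993)]{Me}
M\'etivier, G. (1993). Counterexamples to Holmgren's uniqueness for analytic non linear Cauchy problems. \emph{Invent. Math.}, 112, 217--222.

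\bibitem[M\"uller and \v{S}ver\'ak(2003)]{MS}
M\"uller, S. and \v{S}ver\'ak, V. (2003). Convex integration for Lipschitz mappings and counterexamples to regularity. \emph{Ann. of Math.}, 157, 715--742.

\bibitem[Nash(1956)]{Na}
Nash, J. (1956). The imbedding problem for Riemannian manifolds. \emph{Ann. of Math.}, 63, 20--63.

\bibitem[Niu and Xiang(2026)]{NX}
Niu, J. and Xiang, S. (2026). Small-time global controllability of NLS on torus with localized internal control. arXiv:2612.33071.

\bibitem[Rauch(1979)]{Ra}
Rauch, J. (1979). Singularities of solutions to semilinear wave equations. \emph{J. Math. Pures Appl.}, 58, 299--308.

\bibitem[Seeley(1964)]{Se}
Seeley, R.T. (1964). Extension of $C^\infty$ functions defined in a half space. \emph{Proc. Amer. Math. Soc.}, 15, 625--626.

\bibitem[Tataru(1995)]{Ta}
Tataru, D. (1995). Unique continuation for solutions to PDE's; between H\"ormander's theorem and Holmgren's theorem. \emph{Comm. Partial Differential Equations}, 20, 855--884.
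\end{thebibliography}

\end{document}
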